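# Second-order optimality of R-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** In the linear model, the R-estimator with scores optimal for the error density $f$ agrees with the maximum likelihood estimator to first order, but not to second order. We find how many observations this costs, and whether they can be recovered. The density is assumed smooth and log-concave, with a score function $\varphi$ of at most logarithmic growth, and the largest leverage is $n^{-1+o(1)}$. We prove that the deficiency is an explicit number $d_n$ which depends neither on the design, nor on the number of regressors, nor on the even loss function. It tends to $3/5$ for Wilcoxon scores and grows like $\log\log n$ for normal scores. We then let the density vary in a neighbourhood of $f$ of size $n^{-1/2+o(1)}$. For exact scores with $\int u(1-u)\varphi'(u)^2du<\infty$, the limit of $d_n$ is the minimax quadratic regret of equivariant estimators relative to the corresponding M-estimator which knows the density. The R-estimator attains it, after a bias correction that vanishes for symmetric $f$. If $\varphi$ is also bounded, every estimator attaining it has the same second-order expansion at $f$. For normal scores and sufficiently wide neighbourhoods the minimax regret is $(1+o(1))\log\log n$.

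**Keywords** Rank statistics · Second-order linearity · Deficiency · Second-order admissibility · Brascamp–Lieb inequality

## 1 Introduction

We work with the linear model

$$Y_i=\alpha+\boldsymbol\beta^\top\mathbf x_i+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

with known $\mathbf x_i\in\mathbb R^p$ and independent errors having a common distribution function $F$ and density $f$. Let $a_n(1)\le\dots\le a_n(n)$ be scores generated by a function $\varphi$, and let $R_i(\mathbf b)$ be the rank of the $i$-th residual $Y_i-\mathbf b^\top\mathbf x_i$. The R-estimator of Jaeckel (1972) minimizes the convex function

$$\mathcal D(\mathbf b)=\sum_{i=1}^n a_n(R_i(\mathbf b))\,(Y_i-\mathbf b^\top\mathbf x_i).$$

The gradient of $\mathcal D$ is asymptotically linear (Jurečková 1971). As a consequence, the R-estimator is first-order equivalent to the M-estimator generated by $\varphi\circ F$ (Jurečková 1977), whose computation requires $F$. When $\varphi$ is the optimal score function of $f$, this M-estimator is the maximum likelihood estimator.

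For one parameter, the second-order term of the linearity was studied by Jurečková (1973), Antille (1976), Hušková (1980), Puri and Wu (1985) and Kersting (1987). Omelka (2007) obtained it for Wilcoxon scores in multiple regression. He proposed it as a tool for comparing first-order equivalent estimators, and reported that the R-estimator and the M-estimator are not second-order equivalent. This raises two questions. How many observations does the difference cost? Could another estimator, equally ignorant of $F$, pay less?

The first question asks for a deficiency in the sense of Hodges and Lehmann (1970). It was answered for the one-sample problem by Albers et al. (1976) and for the two-sample problem by Bickel and van Zwet (1978), through Edgeworth expansions. The role of $\sum_k\operatorname{var}\varphi(U_{(k)})$ and the rate $\log\log n$ for normal scores are their discoveries. For general regression constants there are expansions of linear rank statistics (Does 1983; Schneller 2026), but these do not treat estimators with nuisance slopes. Tu et al. (2026) bound the remainder in the first-order representation of the R-estimator for bounded scores, without identifying it. We know of no earlier answer to the second question, even for two samples.

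We answer both questions at the density for which the scores are optimal. We assume that $\varphi$ is smooth and grows at most logarithmically, and that the largest leverage is $n^{-1+o(1)}$.

Theorem 2.1 extends second-order linearity to such scores, which may be unbounded. Theorem 2.2 gives the deficiency $d_n$ and shows that it is the same for all these designs.

The main result is Theorem 2.3. For exact scores with bounded deficiency it shows that $\lim d_n$ is the smallest loss that an equivariant estimator can guarantee when the density is known only up to order $n^{-1/2}$. For example, suppose that an equivariant estimator has quadratic risk no larger than that of the Wilcoxon estimator, up to $o(1)$ observations, uniformly near the logistic law. Then it coincides with the Wilcoxon estimator to second order at that law. This applies in particular to equivariant adaptive estimators, such as those of the kind studied by Stone (1975) and Bickel (1982).

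The reason is as follows. A small perturbation $\tau$ of the density changes the efficient score. The second-order term of the R-estimator acts as an estimate of this change, in which the empirical version of $\tau$ is shrunk by a linear operator $\mathcal A$. A linear estimate of a normal mean is a Bayes estimate when its matrix is symmetric with eigenvalues in $[0,1)$ (see Cohen 1966). Our operator is symmetric, and the required bound on its spectrum is exactly the variance inequality of Brascamp and Lieb (1976).

Several of our tools are borrowed. Conditioning on the residuals goes back to Pitman (1939), and a Bayes argument for higher-order efficiency was given by Bickel et al. (1985). Parametric second-order admissibility was studied by Ghosh and Sinha (1981). Gaussian priors on a nuisance function were used for second-order lower bounds by Dalalyan et al. (2006).

Section 2 contains the assumptions and the theorems. Sections 3, 4 and 5 prove Theorems 2.1, 2.2 and 2.3, respectively. Section 6 evaluates the constants for three classical scores.

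## 2 Notations, assumptions, theorems

### 2.1 Notations

An estimator $\mathbf T$ of $\boldsymbol\beta$ is *equivariant* if adding $a+\mathbf b^\top\mathbf x_i$ to each $Y_i$ adds $\mathbf b$ to $\mathbf T$. We consider only such estimators, so we take $\alpha=0$ and $\boldsymbol\beta=\mathbf 0$. After a linear change of parameters we may assume that

$$\sum_i\mathbf x_i=\mathbf 0,\qquad\sum_i\mathbf x_i\mathbf x_i^\top=\mathbf I_p .\tag{2.1}$$

Estimation errors are then of order one, and second-order terms are of order $n^{-1/2}$. If a minimizer is not unique, we take the centre of gravity of the set of minimizers. The R-estimator is denoted by $\mathbf T_R$, and

$$\mathbf S_n(\mathbf t)=\sum_i\mathbf x_i\,a_n(R_i(\mathbf t)).$$

Ties are broken arbitrarily, so that $-\mathbf S_n(\mathbf t)$ is a subgradient of $\mathcal D$. We write $|\cdot|$ for the Euclidean norm.

Let $U_{(1)}<\dots<U_{(n)}$ be the ordered values of $U_i=F(e_i)$. Put

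$$u_k=\frac k{n+1},\qquad k^*=\min(k,n+1-k),\qquad\ell(u)=-\log\{u(1-u)\},$$

$$\psi=\varphi\circ F,\qquad\psi_f=-f'/f,\qquad\varphi_f=\psi_f\circ F^{-1}.$$

For a function $w$ we abbreviate $\mathsf Ew=\int w\,dF$. We denote by $K_w$ the primitive of $w\psi'$ with $\mathsf EK_w=0$. Finally,

$$\mu=\mathsf E\psi'',\qquad B_n=-\frac1n\sum_iK_{\psi_f}(e_i).$$

### 2.2 Assumptions

**(X.1)** $n\max_i|\mathbf x_i|^2=n^{o(1)}$.

**(S.1)** The function $\varphi$ is nondecreasing and three times continuously differentiable, $\int_0^1\varphi=0$, $\int_0^1\varphi^2=1$, and for some $C$

$$|\varphi(u)|\le C\ell(u),\qquad|\varphi^{(j)}(u)|\le\frac{C\ell(u)^C}{\{u(1-u)\}^j},\quad j=1,2,3.\tag{2.2}$$

**(S.2)** The scores are nondecreasing, sum to zero, and satisfy $|a_n(k)-\varphi(u_k)|\le C(\log n)^C/k^*$.

**(F.1)** The density $f$ is positive on $\mathbb R$, and $\varphi_f$ is three times continuously differentiable and satisfies (2.2).

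**(F.2)** Condition (F.1) holds with $\varphi_f=\varphi$.

Condition (X.1) allows $p$ to grow as $n^{o(1)}$. Condition (S.2) holds for the centred approximate scores $\varphi(u_k)$. By (2.10) below it also holds for the *exact scores* $\mathsf E\varphi(U_{(k)})$.

Each $\varphi$ satisfying (S.1) determines, up to a shift, one density satisfying (F.2), through $f(F^{-1}(u))=-\int_0^u\varphi$. This density is log-concave. Its Fisher information is one, which only fixes the unit of measurement.

### 2.3 Theorems

**Theorem 2.1** *Assume (X.1), (S.1), (S.2) and (F.1), and let $M_n=n^{o(1)}$. Then*

$$\mathbf S_n(\mathbf t)-\mathbf S_n(\mathbf 0)=-\Big\{\sum_i\mathbf x_i\mathbf x_i^\top\psi'(e_i)+B_n\mathbf I_p\Big\}\mathbf t+\frac\mu2\sum_i\mathbf x_i(\mathbf x_i^\top\mathbf t)^2+\operatorname{rem}_n(\mathbf t),\tag{2.3}$$

*where $\mathsf E\sup_{|\mathbf t|\le M_n}|\operatorname{rem}_n(\mathbf t)|^2\le n^{-1-1/15+o(1)}$.*

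For Wilcoxon scores $\mu=0$, and $B_n$ is proportional to $\sum_i\{f(e_i)-\int f^2\}$. Thus (2.3) becomes formula (5.3) of Omelka (2007), where it is obtained under weaker conditions on $f$ and on the leverages.

Under (F.2), let $\mathbf T_0$ be the slope part of the maximum likelihood estimator of $(\alpha,\boldsymbol\beta)$. Put $\omega=\psi'-1-\mu\psi$, so that $\mathsf E\omega^2$ is the squared curvature of Efron (1975). Define

$$d_n=\sum_{k=1}^n\mathsf E\{a_n(k)-\varphi(U_{(k)})\}^2-1-\tfrac14\operatorname{var}\{\psi^2(e_1)\}-\mathsf E\omega^2 .\tag{2.4}$$

**Theorem 2.2** *Assume (X.1), (S.1), (S.2) and (F.2), and let $\mathbf Z\sim N(\mathbf 0,\mathbf I_p)$. Uniformly over measurable $\mathcal L$ with $\mathcal L(-\mathbf t)=\mathcal L(\mathbf t)$ and $|\mathcal L(\mathbf t)|\le1+|\mathbf t|^2$,*

$$\mathsf E\mathcal L(\mathbf T_R)-\mathsf E\mathcal L(\mathbf T_0)=\frac{d_n}{2n}\,\mathsf E\{\mathcal L(\mathbf Z)(|\mathbf Z|^2-p)\}+O(n^{-1-1/31}).$$

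The leading term is the effect of multiplying the variance by $1+d_n/n$, that is, of discarding $d_n$ observations. In particular, the mean squared error of every unit contrast increases by $d_n/n+O(n^{-1-1/31})$.

We now let the density vary. Fix $\eta_n\to\infty$ with $\eta_n=n^{o(1)}$, and put

$$\mathcal T_n=\Big\{\tau\in C^3(\mathbb R):\ \mathsf E\tau=\mathsf E\tau\psi=0,\ \ \|\tau\|_{C^3}:=\max_{0\le j\le3}\sup|\tau^{(j)}|\le\eta_n\Big\}.$$

The condition $\mathsf E\tau\psi=0$ removes the direction corresponding to a change of intercept. For $\tau\in\mathcal T_n$ let

$$f_\tau=(1+n^{-1/2}\tau)f,$$

with distribution function $F_\tau$. We write $P_\tau$ and $\mathsf E_\tau$ when the errors have this density.

Let $\mathbf T_\tau$ be the slope part of the M-estimator of $(\alpha,\boldsymbol\beta)$ generated by $\psi_\tau=\varphi\circ F_\tau$. It is the first-order equivalent of $\mathbf T_R$ which knows $\tau$. Put

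$$\mathbf b_n=-\frac\mu2\sum_i|\mathbf x_i|^2\mathbf x_i .$$

This is the leading bias of $\mathbf T_0$, and it vanishes if $f$ is symmetric. The *regret* of an equivariant estimator $\mathbf T$, measured in observations, is

$$\varrho_n(\mathbf T,\tau)=\frac np\big\{\mathsf E_\tau|\mathbf T|^2-\mathsf E_\tau|\mathbf T_\tau-\mathbf b_n|^2\big\}.$$

The minimax regret is $\varrho_n^*=\inf_{\mathbf T}\sup_{\tau\in\mathcal T_n}\varrho_n(\mathbf T,\tau)$, where the infimum is over all equivariant estimators. Put $J=\int_0^1u(1-u)\varphi'(u)^2du$.

**Theorem 2.3** *Assume (X.1), (S.1), (S.2) and (F.2).*

(i) *Uniformly in $\tau\in\mathcal T_n$, $\ \varrho_n(\mathbf T_R-\mathbf b_n,\tau)=d_n+o(1)$.*

(ii) *If the scores are exact and $J<\infty$, then*

$$\lim\varrho_n^*=\lim d_n=d:=J-1-\tfrac14\operatorname{var}\{\psi^2(e_1)\}-\mathsf E\omega^2 .$$

(iii) *If in addition $\varphi$ is bounded, then every sequence of equivariant estimators with $\sup_{\tau\in\mathcal T_n}\varrho_n(\mathbf T,\tau)\le d+o(1)$ satisfies*

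$$(n/p)^{1/2}\,\mathsf E_0|\mathbf T-(\mathbf T_R-\mathbf b_n)|\to0 .\tag{2.5}$$

(iv) *For $\varphi=\Phi^{-1}$ there is an absolute constant $C$ such that $\varrho_n^*\ge\log\log\eta_n-C$ for all large $n$. Hence $\varrho_n^*=(1+o(1))\log\log n$ whenever $\log\log\eta_n\sim\log\log n$.*

Because the regret of the R-estimator is constant, parts (i)–(iii) give at once a statement which does not involve the benchmark $\mathbf T_\tau$.

**Corollary 2.1** *Under the conditions of Theorem 2.3(iii), let $\mathbf T$ be equivariant and put*

$$c_n=\sup_{\tau\in\mathcal T_n}\frac np\big\{\mathsf E_\tau|\mathbf T|^2-\mathsf E_\tau|\mathbf T_R-\mathbf b_n|^2\big\}.$$

*Then $\liminf c_n\ge0$, and $c_n\to0$ implies (2.5).*

### 2.4 Preliminaries

Fix a sequence $\zeta=\zeta_n=n^{o(1)}$ which exceeds $\log^2n$, $n\max_i|\mathbf x_i|^2$, $M_n$ and $\eta_n$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $A$ there is a $C$ such that

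$$P(|X|>\zeta^CY)\le\exp(-\zeta^A)\qquad\text{for all large }n.$$

For nonrandom quantities this means $|X|\le\zeta^CY$. Thus $p\prec1$ and $\mathbf x_i\prec n^{-1/2}$. When $X$ carries an index, the constants are understood not to depend on it. The relation then holds simultaneously for any $\exp(\zeta^{O(1)})$ values of the index.

If $X\prec Y$, $Y\ge n^{-2}$ and $\mathsf E|X|^4\le n^C$, then $\mathsf E|X|^2\prec\mathsf EY^2$. We use this without comment. The crude moment bound is evident except for the estimators, for which it is checked in Lemma 4.1.

Put $\lambda=\ell\circ F$. Since $f(F^{-1}(u))=-\int_0^u\varphi_f=\int_u^1\varphi_f$, condition (F.1) gives

$$f\le CF(1-F)\lambda,\qquad|f'|\le CF(1-F)\lambda^2,\qquad|\lambda'|\le C\lambda .\tag{2.6}$$

Under (F.2) the function $f\circ F^{-1}$ is concave, so we also have $f\ge cF(1-F)$.

Call a function $w$, possibly depending on $n$, *regular of order $j$* if $|w^{(i)}|\le\zeta^C\lambda^C$ for $0\le i\le j$. By (2.2) and (2.6), $\psi$ is regular of order 3 and $\psi_f$ is regular of order 1. The variable $\lambda(e_1)$ has an exponential tail. Truncation and Hoeffding's inequality therefore give, for $w$ regular of order 0 and constants $c_i$,

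$$\max_i\sup_{|s|\le1}|w(e_i+s)|\prec1,\qquad\sum_ic_i\{w(e_i)-\mathsf Ew\}\prec\Big(\sum_ic_i^2\Big)^{1/2}.\tag{2.7}$$

**Lemma 2.1** (i) *Let $w_i$ and $w_i'$ be obtained by applying fixed functions to $e_i$ and the vector of order statistics. Given the order statistics, $\sum_i\mathbf x_iw_i$ has mean zero, and its covariance matrix with $\sum_i\mathbf x_iw_i'$ is*

$$\frac1{n-1}\sum_i(w_i-\bar w)(w_i'-\bar w')\,\mathbf I_p .$$

*Moreover, $\sum_i\mathbf x_iw_i\prec n^{-1/2}(\sum_iw_i^2)^{1/2}$.*

(ii) *Let $\mathbf t\prec1$ be nonrandom and $r_i=e_i-\mathbf x_i^\top\mathbf t$. If $X(\mathbf e)\prec c_n$ for nonrandom $c_n$, then $X(\mathbf r)\prec c_n$.*

*Proof* Given the order statistics, the ranks form a uniform permutation. With (2.1) this gives the two moments. A uniformly permuted list of numbers is negatively associated (Joag-Dev and Proschan 1983), so Hoeffding's inequality applies to its linear combinations with nonnegative weights. We apply it to each coordinate of the $\mathbf x_i$, and separately to the positive and negative parts of the $w_i$.

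For (ii), the log-likelihood ratio of the law of $\mathbf r$ to that of $\mathbf e$, evaluated at $\mathbf r$, is $\Lambda=\sum_i\log\{f(e_i)/f(r_i)\}$. Taylor's formula and (2.7) give $\Lambda\prec1$. For every Borel set $E$,

$$P(\mathbf r\in E)\le P(\Lambda>\zeta^C)+\exp(\zeta^C)P(\mathbf e\in E).$$

The claim follows because the exponent $A$ in $X(\mathbf e)\prec c_n$ is arbitrary. ∎

For $\mathbf y\in\mathbb R^n$ put $G_i(\mathbf y)=a_n(\text{rank of }y_i)-\psi(y_i)$, and let $G_i=G_i(\mathbf e)$.

**Lemma 2.2** *We have*

$$\sum_iG_i^2\prec1 .\tag{2.8}$$

*If $w=\psi_f$, or if (F.2) holds and $w$ is regular of order 1, then*

$$\sum_iG_iw(e_i)=-\sum_iK_w(e_i)+O_\prec(1).\tag{2.9}$$

*Proof* Bernstein's inequality gives $U_{(k)}-u_k\prec\sqrt{k^*}/n$. Suppose that $|g^{(j)}(u)|\le\zeta^C\ell(u)^C\{u(1-u)\}^{-j}$ for $j\le2$. Then

$$g(U_{(k)})-g(u_k)=g'(u_k)(U_{(k)}-u_k)+O_\prec(1/k^*).\tag{2.10}$$

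For $k^*$ larger than a suitable power of $\zeta$ this is Taylor's formula. For the remaining $k$ every term is $O_\prec(1)$.

By (2.10) and (S.2), the observation with rank $k$ has

$$G_i=-\varphi'(u_k)(U_{(k)}-u_k)+O_\prec(1/k^*)\prec(k^*)^{-1/2}.$$

This gives (2.8).

The function $\tilde w=w\circ F^{-1}$ obeys the bounds on $g$ for $j\le1$, so $\tilde w(U_{(k)})-\tilde w(u_k)\prec(k^*)^{-1/2}$. Apply (2.10) to $g=K_w\circ F^{-1}$, whose derivative is $\tilde w\varphi'$. We obtain

$$G_iw(e_i)=g(u_k)-g(U_{(k)})+O_\prec(1/k^*).$$

Now sum over $k$. We have $\sum_kg(u_k)\prec1$, because $\int_0^1g=0$ and both the supremum and the variation of $g$ on $[u_1,u_n]$ are $O_\prec(1)$. ∎

## 3 Second-order linearity

Fix a nonrandom $\mathbf t\prec1$. Put $\xi_i=\mathbf x_i^\top\mathbf t$, $r_i=e_i-\xi_i$ and $\mathbf Q(\mathbf y)=\sum_i\mathbf x_iG_i(\mathbf y)$. Then

$$\mathbf S_n(\mathbf t)=\sum_i\mathbf x_i\psi(r_i)+\mathbf Q(\mathbf r).$$

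Expanding $\psi$ to the third order and using (2.7), we get

$$\operatorname{rem}_n(\mathbf t)=\mathbf Q(\mathbf r)-\mathbf Q(\mathbf e)+B_n\mathbf t+O_\prec(n^{-1}).\tag{3.1}$$

Let $N=n^{1/5}$ and $s=n^{-1/15}$. Choose points $N/n=v_0<\dots<v_m=1-N/n$, equally spaced on the logit scale with a step between $s$ and $2s$. Then $m\prec1/s$. Put

$$y_l=F^{-1}(v_l),\qquad I_l=(y_{l-1},y_l],\qquad q_l=v_l(1-v_l).$$

The interval $I_l$ has probability of order $sq_l$, and $nq_l\ge N/2$. We split $\mathbf Q=\mathbf Q^{(1)}+\mathbf Q^{(2)}$, where $\mathbf Q^{(1)}$ collects the coordinates of the argument which lie in $(y_0,y_m]$.

### 3.1 The central observations

Let $\hat F_{\mathbf y}$ be the empirical distribution function of the coordinates of $\mathbf y$. Define

$$\gamma_l(\mathbf y)=\varphi'(v_l)\{\hat F_{\mathbf y}(y_l)-v_l\},\qquad\mathbf C_l(\mathbf y)=\sum_i\mathbf x_i\,\mathbb I\{\text{the }i\text{-th coordinate of }\mathbf y\text{ is in }I_l\}.$$

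We use Bernstein's inequality throughout this subsection. It shows that $\hat F_{\mathbf e}-F\prec(q_l/n)^{1/2}$ on $I_l$, and that the oscillation of $\hat F_{\mathbf e}-F$ on $I_l$ is $O_\prec((sq_l/n)^{1/2})$. It also shows that $I_l$ contains $O_\prec(nsq_l)$ observations.

Within a distance $O(sq_l)$ of $v_l$ we have $\varphi'=\varphi'(v_l)+O_\prec(s/q_l)$. The mean value theorem and (S.2) therefore give

$$G_i-\gamma_l(\mathbf e)\prec\{s/(nq_l)\}^{1/2}\qquad\text{for }e_i\in I_l .$$

Consequently,

$$\sum_l\sum_{e_i\in I_l}\{G_i-\gamma_l(\mathbf e)\}^2\prec ms^2\prec s .\tag{3.2}$$

By the two parts of Lemma 2.1,

$$\mathbf Q^{(1)}(\mathbf y)=\sum_l\gamma_l(\mathbf y)\mathbf C_l(\mathbf y)+O_\prec(n^{-1/2-1/30})\qquad\text{for }\mathbf y=\mathbf e\text{ and for }\mathbf y=\mathbf r .\tag{3.3}$$

We next compare the two sums in (3.3). By (2.6), the indicators of $\{r_i\le y_l\}$ and $\{e_i\le y_l\}$ differ with probability $O_\prec(n^{-1/2}q_l)$. Their difference has mean $f(y_l)\xi_i+O_\prec(q_l/n)$. Since $\sum_i\xi_i=0$ and $\sum_i\mathbf x_i\xi_i=\mathbf t$, we obtain

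$$\gamma_l(\mathbf r)-\gamma_l(\mathbf e)\prec\frac{n^{1/4}q_l^{1/2}+1}{nq_l}\prec(nq_lN)^{-1/2},$$

$$\mathbf C_l(\mathbf r)-\mathbf C_l(\mathbf e)-\{f(y_l)-f(y_{l-1})\}\mathbf t\prec\frac{n^{1/4}q_l^{1/2}+1}{n^{1/2}}\prec(q_l/N)^{1/2}.$$

Also $\gamma_l(\mathbf e)\prec(nq_l)^{-1/2}$, and $\mathbf C_l(\mathbf e)$ and $\mathbf C_l(\mathbf r)$ are $O_\prec(q_l^{1/2})$. As $mN^{-1/2}\prec n^{-1/30}$, it follows that

$$\mathbf Q^{(1)}(\mathbf r)-\mathbf Q^{(1)}(\mathbf e)=\mathbf t\sum_l\gamma_l(\mathbf e)\{f(y_l)-f(y_{l-1})\}+O_\prec(n^{-1/2-1/30}).$$

To identify the coefficient of $\mathbf t$, note that

$$f(y_l)-f(y_{l-1})=-\int_{I_l}\psi_f\,dF=-\frac1n\sum_{e_i\in I_l}\psi_f(e_i)+O_\prec\big((q_l/n)^{1/2}\big).$$

There are $O_\prec(N)$ observations outside $(y_0,y_m]$. By (3.2) and the Cauchy–Schwarz inequality, the coefficient therefore equals

$$-\frac1n\sum_iG_i\psi_f(e_i)+O_\prec(n^{-1/2-1/30}).$$

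Now (2.9) yields

$$\mathbf Q^{(1)}(\mathbf r)-\mathbf Q^{(1)}(\mathbf e)=-B_n\mathbf t+O_\prec(n^{-1/2-1/30}).\tag{3.4}$$

### 3.2 The extreme observations

By (2.8) and Lemma 2.1, both $\mathbf Q^{(2)}(\mathbf e)$ and $\mathbf Q^{(2)}(\mathbf r)$ are $O_\prec(n^{-1/2})$.

Put $\xi^*=n^{-1/2+1/30}$, which exceeds $\max_i|\xi_i|$ for large $n$. Let $\mathcal E$ be the event that no $e_i$ is within $\xi^*$ of $y_0$ or $y_m$, and that no two observations outside $(y_0,y_m]$ are within $2\xi^*$ of each other. The density is $O_\prec(N/n)$ in the regions concerned. A union bound over points and pairs gives

$$P(\mathcal E^c)\prec N^2\xi^*=n^{-1/15}.\tag{3.5}$$

On $\mathcal E$ the same observations are extreme in $\mathbf e$ and in $\mathbf r$, and they have the same ranks. In that case $\mathbf Q^{(2)}(\mathbf r)-\mathbf Q^{(2)}(\mathbf e)$ is a sum of $O_\prec(N)$ terms $\mathbf x_i\{\psi(e_i)-\psi(r_i)\}$, and so it is $O_\prec(N/n)$.

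Define $\varepsilon_n=n^{-1/30}+\mathbb I\{\mathcal E^c\}$. Together with (3.1) and (3.4), we have shown that $\operatorname{rem}_n(\mathbf t)\prec n^{-1/2}\varepsilon_n$ for each fixed $\mathbf t\prec1$.

### 3.3 Uniformity

We claim that for every $A$

$$\sup_{|\mathbf t|\le\zeta^A}|\operatorname{rem}_n(\mathbf t)|\prec n^{-1/2}\varepsilon_n,\tag{3.6}$$

and that this remains true when $-\mathbf S_n(\mathbf t)$ is replaced by any subgradient of $\mathcal D$ at $\mathbf t$.

Write $\mathbf S_n=\mathbf P+\operatorname{rem}_n$. The polynomial $\mathbf P$ has Lipschitz constant $O_\prec(1)$ on the ball of radius $2\zeta^A$. This ball has a $1/(2n)$-net with $\exp(\zeta^{O(1)})$ points, and the bound holds simultaneously on the net.

Given $\mathbf t$, let $\mathbf v$ be the unit vector in the direction of $\operatorname{rem}_n(\mathbf t)$. Let $\mathbf t'$ be a point of the net within $1/(2n)$ of $\mathbf t-\mathbf v/n$, and put $\mathbf v'=n(\mathbf t-\mathbf t')$. Then $|\mathbf v'-\mathbf v|\le1/2$. Convexity of $\mathcal D$ gives $\{\mathbf S_n(\mathbf t)-\mathbf S_n(\mathbf t')\}^\top\mathbf v'\le0$. Hence

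$$\tfrac12|\operatorname{rem}_n(\mathbf t)|\le\operatorname{rem}_n(\mathbf t)^\top\mathbf v'\le\tfrac32\big\{|\operatorname{rem}_n(\mathbf t')|+|\mathbf P(\mathbf t')-\mathbf P(\mathbf t)|\big\}.$$

This proves (3.6). Since $\mathsf E\varepsilon_n^2\prec n^{-1/15}$, Theorem 2.1 follows. ∎

## 4 The deficiency

From now on (F.2) holds. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(F)$. Integration by parts gives $\mathsf Ew'=\langle w,\psi\rangle$ for $w$ regular of order 1. The functions $1$ and $\psi$ are orthonormal. Let $\Pi$ be the projection onto their orthogonal complement $\mathcal H$, so that $\omega=\Pi\psi'$.

For $\tau$ with $\mathsf E\tau=0$ define

$$v_\tau(y)=\int_{-\infty}^y\tau\,dF,\qquad L_0\tau=\varphi'(F)\,v_\tau,\qquad L\tau=\Pi L_0\tau,\qquad D\tau=-\Pi\tau' .$$

For $\tau\in\mathcal T_n$ and regular $w$, another integration by parts gives

$$\langle L_0\tau,w\rangle=-\langle\tau,K_w\rangle .\tag{4.1}$$

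Here $K_1=\psi$ and $K_\psi=(\psi^2-1)/2$. In particular $\mathsf EL_0\tau=0$ for $\tau\in\mathcal T_n$. We also put

$$\mathbf W(w)=\sum_i\mathbf x_iw(e_i),\qquad\bar\psi=\frac1n\sum_i\psi(e_i),\qquad\mathbf z_i=(n^{-1/2},\mathbf x_i^\top)^\top .$$

We have $\mathsf E_0(dP_\tau/dP_0)^2\le\exp(\zeta^2)$. By the Cauchy–Schwarz inequality, every relation $\prec$ valid under $P_0$ is therefore valid under $P_\tau$, uniformly in $\tau\in\mathcal T_n$. Since $f_\tau\le2f$, the union bound (3.5) also holds under $P_\tau$.

### 4.1 Expansions of the estimators

**Lemma 4.1** *Put $H_i=G_i+\bar\psi\{1+\omega(e_i)\}-B_n\psi(e_i)$. Then*

$$\mathbf T_\tau-\mathbf T_0=n^{-1/2}\mathbf W(L\tau)+O_\prec(n^{-1}),\tag{4.2}$$

$$\mathbf T_R-\mathbf T_0=\sum_i\mathbf x_iH_i+O_\prec(n^{-1/2}\varepsilon_n).\tag{4.3}$$

*Moreover, $\sum_iH_i^2\prec1$, $\bar H\prec n^{-1}$ and $\mathsf E_0\sum_iH_i^2=d_n+O_\prec(n^{-1/2})$.*

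*Proof* We begin with crude moment bounds. As a function of the residual vector, $\mathcal D$ is sublinear. By summation by parts it is at least $\min\{a_n(n),-a_n(1)\}\ge c$ times the range of that vector. Comparison of $\mathcal D(\mathbf T_R)$ with $\mathcal D(\mathbf 0)$ gives $|\mathbf T_R|\le n^C|\mathbf e|$.

The primitive of $\psi_\tau$ lies between $c|y|-C$ and $C(1+|y|)\lambda(y)$, so the same comparison applies to the M-estimators. Thus every moment of every estimator is bounded by a power of $n$.

By Taylor's formula and (2.7), uniformly for $\boldsymbol\theta\prec1$,

$$\begin{aligned}\sum_i\mathbf z_iw(e_i-\mathbf z_i^\top\boldsymbol\theta)&=\sum_i\mathbf z_iw(e_i)-(\mathsf Ew')\boldsymbol\theta+O_\prec(n^{-1/2}),\\ \sum_i\mathbf z_i\mathbf z_i^\top w(e_i-\mathbf z_i^\top\boldsymbol\theta)&=(\mathsf Ew)\mathbf I_{p+1}+O_\prec(n^{-1/2}),\end{aligned}\tag{4.4}$$

for $w$ regular of order 2 and of order 1, respectively.

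Write $\psi_\tau=\psi+n^{-1/2}g_\tau$, where

$$g_\tau=v_\tau\int_0^1\varphi'(F+un^{-1/2}v_\tau)\,du .$$

Since $|v_\tau|\le2\eta_nF(1-F)$, the function $g_\tau$ is regular of order 2, and $n^{1/2}(g_\tau-L_0\tau)$ is regular of order 0.

Let $\hat{\boldsymbol\theta}_\tau$ be the full M-estimator, in the coordinates given by the $\mathbf z_i$. Its estimating function is $\sum_i\mathbf z_i\psi_\tau(e_i)-\boldsymbol\theta+O_\prec(n^{-1/2})$, and the first term is $O_\prec(1)$. It therefore points inwards on a sphere of radius $\zeta^C$, and convexity gives $\hat{\boldsymbol\theta}_\tau\prec1$. The same argument with (3.6) gives $\mathbf T_R\prec1$.

It follows that $\mathbf T_R$ and $\mathbf T_0$ both equal $\mathbf W(\psi)+O_\prec(n^{-1/2})$. The estimated intercept is $\hat\alpha=\bar\psi+O_\prec(n^{-1})$. Let $\hat r_i=e_i-\mathbf z_i^\top\hat{\boldsymbol\theta}_0$. For $w$ regular of order 2, (4.4) gives

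$$\sum_i\mathbf x_iw(\hat r_i)=\mathbf W(\Pi w)+O_\prec(n^{-1/2}),\qquad\sum_i\mathbf z_iw(\hat r_i)\prec1+n^{1/2}|\mathsf Ew| .\tag{4.5}$$

We have $\sum_i\mathbf z_i\psi(\hat r_i)=\mathbf 0$. Expanding the equation for $\hat{\boldsymbol\theta}_\tau$ around $\hat{\boldsymbol\theta}_0$, we get

$$\{\mathbf I+O_\prec(n^{-1/2})\}(\hat{\boldsymbol\theta}_\tau-\hat{\boldsymbol\theta}_0)=n^{-1/2}\sum_i\mathbf z_ig_\tau(\hat r_i).$$

As $\mathsf Eg_\tau\prec n^{-1/2}$, relation (4.2) follows from (4.5).

Put $\boldsymbol\delta=\mathbf T_R-\mathbf T_0\prec n^{-1/2}$. Zero is a subgradient of $\mathcal D$ at $\mathbf T_R$, so (3.6) gives

$$\mathbf 0=\sum_i\mathbf x_i\psi(\hat r_i+\hat\alpha-\mathbf x_i^\top\boldsymbol\delta)+\mathbf Q(\mathbf e)-B_n\mathbf T_R+O_\prec(n^{-1/2}\varepsilon_n).$$

Expand the first sum around the $\hat r_i$. Using $\sum_i\mathbf x_i\psi''(\hat r_i)\prec1$, we find that it equals

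$$\hat\alpha\sum_i\mathbf x_i\psi'(\hat r_i)-\boldsymbol\delta+O_\prec(n^{-1})=\bar\psi\,\mathbf W(\omega)-\boldsymbol\delta+O_\prec(n^{-1}).$$

This proves (4.3).

Finally, $\bar\psi$ and $B_n$ are $O_\prec(n^{-1/2})$, so $\sum_iH_i^2\prec1$. Apply (2.9) with $w=1$, $w=\psi$ and $w=\omega$. This gives $\bar H\prec n^{-1}$ and

$$\sum_iH_i^2=\sum_iG_i^2-n\bar\psi^2-nB_n^2+n\bar\psi^2\|\omega\|^2-2\bar\psi\sum_iK_\omega(e_i)+O_\prec(n^{-1/2}).$$

Now $n\mathsf E\bar\psi^2=1$ and $n\mathsf EB_n^2=\frac14\operatorname{var}\{\psi^2(e_1)\}$. Also $\langle\psi,K_\omega\rangle=\langle\omega,\psi'\rangle=\|\omega\|^2$. Taking expectations gives (2.4). ∎

### 4.2 Conditioning on the residuals

Let $\mathcal R$ be the $\sigma$-field generated by $\hat r_1,\dots,\hat r_n$. The difference of two equivariant estimators is $\mathcal R$-measurable. Under $P_\tau$, the conditional density $q$ of $\hat{\boldsymbol\theta}_0$ given $\mathcal R$ is proportional to $\prod_if_\tau(\hat r_i+\mathbf z_i^\top\boldsymbol\theta)$ (Pitman 1939). Let $\nu$ be the standard normal density on $\mathbb R^{p+1}$.

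**Lemma 4.2** *There is a polynomial*

$$V(\boldsymbol\theta)=\mathbf c^\top\boldsymbol\theta+\boldsymbol\theta^\top\mathbf M\boldsymbol\theta+\frac\mu6\sum_i(\mathbf z_i^\top\boldsymbol\theta)^3,$$

*with $\mathcal R$-measurable $\mathbf c,\mathbf M\prec n^{-1/2}$ and with $\mathbf c=\mathbf 0$ when $\tau=0$, such that uniformly for $\boldsymbol\theta\prec1$*

$$-\nabla\log q=\boldsymbol\theta+\nabla V+O_\prec(n^{-1}),\qquad q=\nu\,\{1-V+\bar V+O_\prec(n^{-1})\},\tag{4.6}$$

*where $\bar V=\int V\nu$. Furthermore, the estimator $\mathbf T_\tau^*=\mathbf T_0-\mathsf E_\tau[\mathbf T_0\mid\mathcal R]$ satisfies*

$$\mathbf T_\tau^*=\mathbf T_0-\mathbf b_n+n^{-1/2}\mathbf W(D\tau)+O_\prec(n^{-1}).\tag{4.7}$$

*Proof* We have $-f_\tau'/f_\tau=\psi-n^{-1/2}w_\tau$ with $w_\tau=\tau'/(1+n^{-1/2}\tau)$. The function $w_\tau$ is regular of order 2. Since $\mathsf E\tau'=\langle\tau,\psi\rangle=0$, we have $\mathsf Ew_\tau\prec n^{-1/2}$.

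In the expression

$$-\nabla\log q(\boldsymbol\theta)=\sum_i\mathbf z_i\,(\psi-n^{-1/2}w_\tau)(\hat r_i+\mathbf z_i^\top\boldsymbol\theta),$$

expand $\psi$ to the third order and $w_\tau$ to the second order. By (4.4), the coefficient of $\boldsymbol\theta$ is $\mathbf I+O_\prec(n^{-1/2})$. By (2.7), we may replace $\psi''(\hat r_i)$ by $\mu$ in the quadratic term, with an error $O_\prec(n^{-1})$.

This gives the first relation in (4.6), with $\mathbf c=-n^{-1/2}\sum_i\mathbf z_iw_\tau(\hat r_i)$. By (4.5), $\mathbf c\prec n^{-1/2}$, and the slope part of $\mathbf c$ is $n^{-1/2}\mathbf W(D\tau)+O_\prec(n^{-1})$.

Recall that $\hat{\boldsymbol\theta}_0\prec1$ and that its moments are polynomially bounded. By Markov's inequality, for every $A$ there is a $C$ such that, with probability at least $1-\exp(-\zeta^A)$,

$$\int_{|\boldsymbol\theta|>\zeta^C}(1+|\boldsymbol\theta|)^6(q+\nu)\,d\boldsymbol\theta\le n^{-3}.\tag{4.8}$$

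On the ball we have $V\prec n^{-1/2}$. Integrating the first relation and normalizing gives the second. It follows that the conditional mean of $\hat{\boldsymbol\theta}_0$ is

$$-\int\boldsymbol\theta\,V\nu+O_\prec(n^{-1})=-\mathbf c-\frac\mu2\sum_i|\mathbf z_i|^2\mathbf z_i+O_\prec(n^{-1}).$$

Its slope part yields (4.7). ∎

### 4.3 Proof of Theorem 2.2

Take $\tau=0$. Let $\mathbf t$ be the slope part of $\boldsymbol\theta$, and put $\tilde{\boldsymbol\delta}=(0,\boldsymbol\delta^\top)^\top$. Since $\boldsymbol\delta$ is $\mathcal R$-measurable,

$$\mathsf E[\mathcal L(\mathbf T_R)-\mathcal L(\mathbf T_0)\mid\mathcal R]=\int\mathcal L(\mathbf t)\{q(\boldsymbol\theta-\tilde{\boldsymbol\delta})-q(\boldsymbol\theta)\}\,d\boldsymbol\theta .$$

By (4.8) we may restrict the integral to a ball of radius $\zeta^C$. On that ball, (4.6) and $\boldsymbol\delta\prec n^{-1/2}$ show that the difference in braces equals

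$$\nu(\boldsymbol\theta)\Big[\boldsymbol\delta^\top\mathbf t+\tilde{\boldsymbol\delta}^\top\nabla V-\boldsymbol\delta^\top\mathbf t\,(V-\bar V)+\tfrac12\{(\boldsymbol\delta^\top\mathbf t)^2-|\boldsymbol\delta|^2\}+O_\prec(n^{-3/2})\Big].$$

The first term, and the terms coming from the quadratic part of $V$, are odd in $\boldsymbol\theta$. They integrate to zero against the even function $\mathcal L$. The cubic part of $V$ is nonrandom, so it contributes $\boldsymbol\delta^\top\mathbf c_{\mathcal L}$ with a nonrandom $\mathbf c_{\mathcal L}\prec n^{-1/2}$.

Lemmas 2.1 and 4.1 give

$$\mathsf E\boldsymbol\delta\prec n^{-1/2-1/30},\qquad\mathsf E\boldsymbol\delta\boldsymbol\delta^\top=\frac{d_n}n\mathbf I_p+O_\prec(n^{-1-1/30}).$$

Taking expectations completes the proof. ∎

## 5 The minimax regret

### 5.1 The regret of the R-estimator

For an equivariant $\mathbf T$ put $\boldsymbol\Delta=n^{1/2}(\mathbf T-\mathbf T_0+\mathbf b_n)$. The difference $\mathbf T-\mathbf T_\tau^*$ is $\mathcal R$-measurable, and $\mathsf E_\tau[\mathbf T_\tau^*\mid\mathcal R]=\mathbf 0$. Hence

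$$\mathsf E_\tau|\mathbf T|^2=\mathsf E_\tau|\mathbf T_\tau^*|^2+\mathsf E_\tau|\mathbf T-\mathbf T_\tau^*|^2 .$$

Apply this also to $\mathbf T_\tau-\mathbf b_n$, and use (4.2) and (4.7). For $g\in\mathcal H$ regular of order 0, we have $\mathsf E_\tau|\mathbf W(g)|^2=p\|g\|^2+O_\prec(n^{-1/2})$. We conclude that, uniformly in $\mathbf T$ and $\tau$,

$$\varrho_n(\mathbf T,\tau)=\frac{1+O(n^{-1/4})}p\,\mathsf E_\tau|\boldsymbol\Delta-\mathbf W(D\tau)|^2-\|(L-D)\tau\|^2+O(n^{-1/4}).\tag{5.1}$$

*Proof of Theorem 2.3(i)* Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Realize $P_\tau$ by $e_i=F_\tau^{-1}(U_i)$, and put $e_i^0=F^{-1}(U_i)$. The two samples have the same ranks, and $\psi_\tau(e_i)=\psi(e_i^0)$. Since $f\ge cF(1-F)$, we have $e_i-e_i^0\prec n^{-1/2}$. Therefore

$$G_i(\mathbf e)-G_i(\mathbf e^0)=\psi(e_i^0)-\psi(e_i)=n^{-1/2}L_0\tau(e_i^0)+O_\prec(n^{-1}).$$

On passing from $\mathbf e^0$ to $\mathbf e$, the statistic $\bar\psi$ changes by $O_\prec(n^{-1})$, because $\mathsf EL_0\tau=0$. The statistic $B_n$ changes by $n^{-1/2}\langle\psi,L_0\tau\rangle+O_\prec(n^{-1})$. Thus

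$$H_i(\mathbf e)=H_i(\mathbf e^0)+n^{-1/2}L\tau(e_i^0)+O_\prec(n^{-1}).$$

Put $g=(L-D)\tau$, and let $\boldsymbol\Delta_R$ be the $\boldsymbol\Delta$ belonging to $\mathbf T_R-\mathbf b_n$. By (4.3) and Lemma 2.1(i),

$$\boldsymbol\Delta_R-\mathbf W(D\tau)=\sum_i\mathbf x_i\{n^{1/2}H_i(\mathbf e^0)+g(e_i^0)\}+O_\prec(\varepsilon_n).$$

By (2.9), up to $O_\prec(n^{-1/2})$ the statistic $n^{-1/2}\sum_iH_i(\mathbf e^0)g(e_i^0)$ equals

$$-n^{-1/2}\sum_iK_g(e_i^0)+n^{1/2}\bar\psi(\mathbf e^0)\,\langle\omega,g\rangle,$$

which has mean zero. Lemmas 2.1(i) and 4.1 now give

$$\mathsf E_\tau|\boldsymbol\Delta_R-\mathbf W(D\tau)|^2=p\,(d_n+\|g\|^2)+O_\prec(n^{-1/30}).$$

Insert this into (5.1). ∎

### 5.2 A Bayes bound

**Lemma 5.1** *Let $g_1,\dots,g_m\in\mathcal H$ be smooth with compact support. Let $R$ exceed a suitable absolute constant, and suppose that $m,R\le\log n$ and $R\sum_k\|g_k\|_{C^3}\le\eta_n$. Put*

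$$\boldsymbol\Sigma=(\langle g_k,g_l\rangle)_{k,l},\qquad\boldsymbol\Gamma=(\langle Dg_k,Dg_l\rangle)_{k,l}.$$

*There are a prior $\pi$ on $\mathcal T_n$ with $\int\|\tau\|^2d\pi\le2\operatorname{tr}\boldsymbol\Sigma$, and a statistic $\boldsymbol\Delta^*$, such that uniformly in equivariant $\mathbf T$*

$$\int\varrho_n(\mathbf T,\tau)\,d\pi\ge\frac{\mathsf E_\pi|\boldsymbol\Delta-\boldsymbol\Delta^*|^2}{2p}+\frac{\operatorname{tr}\{\boldsymbol\Gamma(\mathbf I+\boldsymbol\Sigma)^{-1}\}}{1+R^{-1}}-(1+R^{-1})\sum_k\|(L-D)g_k\|^2-o(1).\tag{5.2}$$

*Here $\mathsf E_\pi$ denotes the joint expectation over $\tau$ and the sample.*

*Proof* Let $\chi$ be a fixed smooth even function, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. Let $\vartheta_1,\dots,\vartheta_m$ be independent with density proportional to $\chi(x/R)^2e^{-x^2/2}$. For large $R$, the variance and the Fisher information of this density are at most $1+R^{-1}$. Let $\pi$ be the law of $\tau=\sum_k\vartheta_kg_k$.

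Let $\bar{\boldsymbol\vartheta}$ and $\bar\tau$ be the posterior means given $\mathbf e$. They are symmetric functions of the sample. The posterior mean of $\mathbf W(D\tau)$ is $\boldsymbol\Delta^*=\mathbf W(D\bar\tau)$, so

$$\mathsf E_\pi|\boldsymbol\Delta-\mathbf W(D\tau)|^2=\mathsf E_\pi|\boldsymbol\Delta-\boldsymbol\Delta^*|^2+\mathsf E_\pi|\mathbf W(D(\tau-\bar\tau))|^2 .$$

Condition on $\boldsymbol\vartheta$ and the order statistics. By Lemma 2.1(i), the last term equals

$$p\,\mathsf E_\pi(\boldsymbol\vartheta-\bar{\boldsymbol\vartheta})^\top\hat{\boldsymbol\Gamma}(\boldsymbol\vartheta-\bar{\boldsymbol\vartheta}),$$

where $\hat{\boldsymbol\Gamma}=\boldsymbol\Gamma+O_\prec(n^{-1/2})$ is the sample covariance matrix of the vectors $(Dg_k(e_i))_k$.

The van Trees inequality (see Gill and Levit 1995) states that the Bayes mean squared error matrix is at least the inverse of the sum of the averaged Fisher information of the sample and the Fisher information of the prior. Here the information of the sample has entries $\mathsf E\{g_kg_l/(1+n^{-1/2}\tau)\}$, so it is at most $(1+R^{-1})\boldsymbol\Sigma$. Hence

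$$\mathsf E_\pi(\boldsymbol\vartheta-\bar{\boldsymbol\vartheta})(\boldsymbol\vartheta-\bar{\boldsymbol\vartheta})^\top\ge(1+R^{-1})^{-1}(\mathbf I+\boldsymbol\Sigma)^{-1}.$$

It remains to integrate (5.1) with respect to $\pi$. ∎

### 5.3 The least favourable directions

Let $L_0^2$ be the space of centred functions in $L^2(F)$.

**Lemma 5.2** *Let $J<\infty$. Then $\mathcal H$ has an orthonormal basis $(\sigma_k)$, with associated numbers $s_k\in[0,1)$, which has the following properties.*

(a) *$\sup_ks_k<1$.*

(b) *If $s_k=0$, then $L\sigma_k=0$. If $s_k>0$, then $\sigma_k'\in L^2(F)$ and $L\sigma_k=s_kD\sigma_k$.*

(c) *$\sum_k\|L\sigma_k\|^2=d$.*

(d) *If $\varphi$ is bounded, then $\sum_ks_k<\infty$.*

*Proof* The operator $L_0:L_0^2\to L^2(F)$ has the kernel $\varphi'(F(y))(\mathbb I\{x\le y\}-F(y))$. Its squared Hilbert–Schmidt norm is $J$.

Let $\mathcal A\tau$ be the centred primitive of $-L_0\tau$. A log-concave law satisfies a Poincaré inequality $\operatorname{var}g\le C\|g'\|^2$. Hence $\mathcal A$ is compact on $L_0^2$. For smooth, compactly supported, centred $\tau$ and $\tilde\tau$, integration by parts gives

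$$\langle\mathcal A\tau,\tilde\tau\rangle=\int\varphi'(F)\,v_\tau v_{\tilde\tau}\,dy .\tag{5.3}$$

So $\mathcal A$ is self-adjoint and nonnegative. As $v_\psi=-f$, we have $L_0\psi=-\psi'$ and $\mathcal A\psi=\psi$. Thus $\mathcal A$ maps $\mathcal H$ into itself. Let $(\sigma_k)$ be an eigenbasis of $\mathcal A$ in $\mathcal H$, with eigenvalues $s_k$. Differentiation of $\mathcal A\sigma_k=s_k\sigma_k$ gives (b).

The bound on the spectrum is the Brascamp–Lieb inequality, and we recall its proof. For $\tau$ as in (5.3) put $u=v_\tau/f$, so that $\tau=u'-\psi u$. Integrating by parts, we get

$$\|\tau\|^2=\mathsf E(u'^2+\psi'u^2)=\mathsf Eu'^2+\langle\mathcal A\tau,\tau\rangle .$$

By approximation and Fatou's lemma, $\|\tau\|^2-\langle\mathcal A\tau,\tau\rangle\ge\mathsf Eu'^2$ for every $\tau\in L_0^2$. The right side vanishes only if $u$ is constant, that is, only if $\tau$ is a multiple of $\psi$. Hence every $s_k<1$, and compactness gives (a).

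For (c), we remove from the Hilbert–Schmidt norm of $L_0$ the parts belonging to the directions $1$ and $\psi$. By (4.1),

$$J=\sum_k\|L\sigma_k\|^2+\|\Pi L_0\psi\|^2+\|K_1\|^2+\|K_\psi\|^2 .$$

The last three terms are $\|\omega\|^2$, $1$ and $\frac14\operatorname{var}\{\psi^2(e_1)\}$.

For (d), compute the trace of $\mathcal A$ from (5.3), in an orthonormal basis of $L_0^2$ consisting of smooth functions with compact support. By Parseval's identity it equals $\int\varphi'(F)F(1-F)\,dy$. Since $f\ge cF(1-F)$, this is at most $c^{-1}\int_0^1\varphi'$. ∎

*Proof of Theorem 2.3(ii)* The Poincaré inequality for the beta distribution (see Bobkov and Ledoux 2019) reads

$$\operatorname{var}\varphi(U_{(k)})\le\frac1{n+1}\,\mathsf E\big\{U_{(k)}(1-U_{(k)})\varphi'(U_{(k)})^2\big\}.$$

Summation gives $\sum_k\operatorname{var}\varphi(U_{(k)})\le J$. By (2.10), applied for $k/n$ in compact subsets of $(0,1)$, the lower limit of this sum is at least $J$. Thus $d_n\to d$, and part (i) gives $\limsup\varrho_n^*\le d$.

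For the lower bound take $m$ eigenfunctions with $s_k>0$, and put

$$g_k^\circ=\Big(\frac{s_k}{1-s_k}\Big)^{1/2}\sigma_k .$$

For these functions $\boldsymbol\Sigma$ is diagonal, and Lemma 5.2(b) gives

$$\begin{aligned}\operatorname{tr}\{\boldsymbol\Gamma(\mathbf I+\boldsymbol\Sigma)^{-1}\}-\sum_k\|(L-D)g_k^\circ\|^2&=\sum_k\{s_k-s_k(1-s_k)\}\|D\sigma_k\|^2\\&=\sum_k\|L\sigma_k\|^2 .\end{aligned}\tag{5.4}$$

By Lemma 5.2(c), this can be made arbitrarily close to $d$.

The left side of (5.4) is continuous with respect to the norm $\|g\|+\|g'\|$. In this norm each $g_k^\circ$ is a limit of smooth, compactly supported members of $\mathcal H$. To see this, cut off, mollify, and restore the two orthogonality relations by adding small multiples of two fixed bump functions.

Given $\epsilon>0$, we can therefore choose $m$, $g_1,\dots,g_m$ and $R$, all independent of $n$, so that Lemma 5.1 yields

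$$\int\varrho_n(\mathbf T,\tau)\,d\pi\ge d-\epsilon+\frac{\mathsf E_\pi|\boldsymbol\Delta-\boldsymbol\Delta^*|^2}{2p}\tag{5.5}$$

for all large $n$ and all equivariant $\mathbf T$. The lemma applies because $\eta_n\to\infty$. This proves (ii). ∎

*Proof of Theorem 2.3(iii)* By Lemma 5.2(a) and (d), the construction can be carried out with $\int\|\tau\|^2d\pi\le C_0$, where $C_0$ does not depend on $\epsilon$. Apply (5.5) to $\mathbf T$ and to $\mathbf T_R-\mathbf b_n$. For large $n$ both $\mathsf E_\pi|\boldsymbol\Delta-\boldsymbol\Delta^*|^2$ and $\mathsf E_\pi|\boldsymbol\Delta_R-\boldsymbol\Delta^*|^2$ are at most $3\epsilon p$. Hence $\mathsf E_\pi|\boldsymbol\Delta-\boldsymbol\Delta_R|^2\le12\epsilon p$.

By Markov's inequality there is a $\tau\in\mathcal T_n$ with

$$\|\tau\|^2\le3C_0,\qquad\mathsf E_\tau|\boldsymbol\Delta-\boldsymbol\Delta_R|^2\le36\epsilon p .$$

For this $\tau$ we have $\mathsf E_\tau(dP_0/dP_\tau)^2\le(1+2\|\tau\|^2/n)^n\le e^{6C_0}$. The Cauchy–Schwarz inequality gives

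$$\mathsf E_0|\boldsymbol\Delta-\boldsymbol\Delta_R|\le6e^{3C_0}(\epsilon p)^{1/2}.$$

Since $\epsilon$ is arbitrary, (2.5) follows. ∎

*Proof of Theorem 2.3(iv)* Now $\psi(y)=y$. Let $h_k$ be the orthonormal Hermite polynomials. Then $h_k'=k^{1/2}h_{k-1}$ and $L_0h_k=-k^{-1/2}h_{k-1}$. So $L$ is bounded, and for $k\ge3$ we have $Lh_k=Dh_k/k$ and $\|Dh_k\|^2=k$.

Take

$$m=R=\lfloor(\log\eta_n)/20\rfloor,\qquad g_k^\circ=(k-1)^{-1/2}h_k,\quad3\le k\le m .$$

For these functions, the two middle terms on the right of (5.2) add up to

$$\sum_{k=3}^m\Big\{\frac1{1+m^{-1}}-(1+m^{-1})\frac{k-1}k\Big\}\ge\sum_{k=3}^m\frac1k-2 .\tag{5.6}$$

Let $g_k$ be $g_k^\circ(y)\,\chi(y/(8\sqrt m))$, corrected by two bump functions as above. We use the classical bounds $\mathsf Eh_k^4\le9^k$ and $|h_k(y)|\le2e^{y^2/4}$.

The first bound gives $\mathsf E[h_k^2\,\mathbb I\{|y|>4\sqrt m\}]\le e^{-2m}$ for $k\le m$. Hence

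$$\|g_k-g_k^\circ\|+\|g_k'-(g_k^\circ)'\|\le m^Ce^{-m}.$$

Replacing $g_k^\circ$ by $g_k$ therefore changes the left side of (5.6) by $o(1)$.

The second bound gives $R\sum_k\|g_k\|_{C^3}\le m^Ce^{16m}\le\eta_n$ for large $n$. So Lemma 5.1 applies, and $\varrho_n^*\ge\log m-C$. The matching upper bound follows from part (i) and (6.1) below. ∎

## 6 Applications

### 6.1 Wilcoxon scores

Here $\varphi(u)=\sqrt{12}\,(u-\frac12)$ and $f$ is logistic. We have $\psi'=6F(1-F)$ and $\mu=0$, and

$$\sum_k\operatorname{var}\varphi(U_{(k)})=\frac{2n}{n+1},\qquad\tfrac14\operatorname{var}\{\psi^2(e_1)\}=\tfrac15,\qquad\mathsf E\omega^2=\tfrac15 .$$

Therefore

$$d_n\to\tfrac35 .$$

Under (X.1), the Wilcoxon estimator thus costs three fifths of one observation, whatever the design. By Theorem 2.3, no equivariant estimator can guarantee a smaller loss over the neighbourhood $\mathcal T_n$ of the logistic law. The least favourable directions are the Legendre polynomials in $F$, with $s_k=2/\{k(k+1)\}$ for $k\ge2$.

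### 6.2 Normal scores

Here $\mathbf T_0$ is the least squares estimator, $\omega=0$ and $\frac14\operatorname{var}\{\psi^2(e_1)\}=\frac12$. The sum in (2.4) is the one met by Bickel and van Zwet (1978). We evaluate it for completeness.

As a function of $v=\log\{u/(1-u)\}$, the quantile $\Phi^{-1}(u)$ has first derivative of exact order $(1+|v|)^{-1/2}$. Its second derivative is of at most this order. Taylor's formula on this scale gives, for exact and for approximate scores,

$$\mathsf E\{a_n(k)-\varphi(U_{(k)})\}^2=\frac{u_k(1-u_k)\varphi'(u_k)^2}{n+1}\,\big\{1+O((k^*)^{-1/2})\big\}.$$

The leading factor is of order $1/\{k^*\log(en/k^*)\}$. The sum over $k$ therefore equals

$$\int_{-y_n}^{y_n}\frac{\Phi(1-\Phi)}{\Phi'}\,dy+o(1),\qquad y_n=\Phi^{-1}(1-1/n).$$

Insert the identity

$$\Phi(y)\{1-\Phi(y)\}=\frac1{2\pi}\int_0^1\frac{e^{-y^2/(1+r)}}{\sqrt{1-r^2}}\,dr .$$

The integral becomes $\mathsf E\log^+\{(y_n^2+Z^2)/(2Z^2)\}$ with $Z$ standard normal. Since $\mathsf E\log Z^2=-\gamma_E-\log2$, where $\gamma_E$ is Euler's constant, we obtain

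$$d_n=\log\log n+\log2+\gamma_E-\tfrac32+o(1).\tag{6.1}$$

Theorem 2.3(iv) shows that the leading term cannot be reduced uniformly over $\mathcal T_n$ when, for example, $\eta_n=n^{1/\log\log n}$.

### 6.3 Savage scores

Here $\varphi(u)=-\log(1-u)-1$, $f(y)=\exp(y-e^y)$ and $\psi(y)=e^y-1$. Thus $\omega=0$ and $\frac14\operatorname{var}\{\psi^2(e_1)\}=2$. The variances of the $n$ exponential order statistics add up to $\sum_{k\le n}1/k$. For exact scores we get

$$d_n=\sum_{k=1}^n\frac1k-3=\log n+\gamma_E-3+o(1).$$

Theorem 2.2 and Theorem 2.3(i) apply to these scores. We have not proved a matching lower bound for them.
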